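# Ordering the Agents in Dec-POMDPs: The Price of a Bad Permutation in Sequential Central Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential central planning solves a decentralized partially observable Markov decision process (Dec-POMDP) by fixing decision rules for one agent after another. Every order of the $n$ agents yields the same optimal value. This paper asks whether every order also yields a representation of the same size.

First, the order can decide whether the value function needs one linear piece or doubly exponentially many. The logarithm of this number is subadditive in the set of agents still to move, and every nonnegative integer subadditive function that vanishes on the whole team occurs. A greedy rule comes within a factor $n$ of the best logarithmic cost, which is nearly optimal among rules that inspect polynomially many counts.

Next, we count the occupancy states that must be told apart within a time step. With $K$ actions per agent, changing the order multiplies the logarithm of this count by $O(n^2\eta^{-2}\log K)$, if the error may grow from $\epsilon$ to $2\epsilon+\eta$. This factor is tight and independent of the number of histories. With no error allowed, the logarithm grows at most polynomially, and the optimal exponent is $n$.

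Finally, at any occupancy state, all orders have comparable logarithmic piece counts for approximation in the worst case over payoffs.

## 1 Introduction

Dec-POMDPs model teams whose members share a reward but act on private observations. Solving them over a finite horizon is NEXP-complete (Bernstein et al. 2002). A leading approach gives the problem to a central planner that reasons over occupancy states (Dibangoye et al. 2016). Peralez et al. (2025) let this planner choose one agent's decision rule at a time. Each backup then takes time polynomial in the size of the occupancy state and in the number of stored linear functions, which we call planes.

Their construction has a free parameter: the order of the agents. They show that it does not affect the optimal value, and then hold it fixed. However, the order determines which intermediate occupancy states and value functions exist. It may therefore affect two ways of keeping a planner small. **Pruning** discards planes that are never needed to attain the maximum. **Merging** identifies occupancy states that lead to nearly the same values.

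A small example shows what is at stake. Two agents with binary actions observe the same fair coin after every step. Only the last of $\ell$ steps is rewarded, with
$$\tfrac23\,\mathbf 1[u^2=0]+\tfrac13\,\mathbf 1[u^1=u^2].$$
If agent 2 is planned last, it should always play 0, and one plane per epoch is exact. If agent 1 is planned last, it should copy whichever rule agent 2 was given. That takes $2^{2^{\ell-1}}$ planes.

This paper determines how far such effects can go. For pruning they obey a single law, which is enough to find a good order greedily. For merging, no such gap is possible, and we give the sharp bounds. The two analyses combine to show that a large advantage in pruning must come from the payoffs. The agents' information alone cannot provide it.

Section 2 defines the two measures of size. Section 3 characterizes plane counts, and Section 4 uses the characterization to choose an order. Section 5 treats merging, and Section 6 treats worst-case payoffs. Section 7 discusses earlier work and limitations.

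## 2 Sequential Central Planning

This section recalls the planner and defines what we count. We write $[n]=\{1,\dots,n\}$ and take $\log$ to base 2. Every agent has at most $K\ge2$ actions.

### 2.1 Counting Planes

Consider a finite Dec-POMDP with $n\ge2$ agents and horizon $\ell$. A joint policy $\pi$ fills each *slot* $(i,t)$, for $i\in[n]$ and $0\le t<\ell$, with a decision rule. This rule maps agent $i$'s private histories at step $t$ to its actions. Rules are deterministic unless stated otherwise. The expected return is $\upsilon(\pi)$.

Given a permutation $\sigma$, the planner fills the slots of each step in the order $\sigma(1),\dots,\sigma(n)$. The agents still to move form a *suffix set* $R=\{\sigma(k),\dots,\sigma(n)\}$. The open slots are then
$$E(t,R)\doteq\{(i,t):i\in R\}\cup\{(i,t'):i\in[n],\ t'>t\}.$$
The rules already fixed determine a *sequential occupancy state* (SOC): the law of the hidden state, the joint history and the pending actions. A *completion* $y$ fills the open slots. Its value is a linear function of the SOC, and the planes built by sequential backups have this form (Peralez et al. 2025, Theorem 4). We write $\pi[y]$ for $\pi$ with the open slots overwritten by $y$.

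**Definition 1.** An *$\epsilon$-library* for $E(t,R)$ is a set $\mathcal L$ of completions such that every joint policy $\pi$ satisfies
$$\max_{y\in\mathcal L}\upsilon(\pi[y])\ge\upsilon(\pi)-\epsilon .$$
For nonempty $R\subseteq[n]$, let $d_\epsilon(R)$ be the maximum over $t$ of the logarithm of the smallest library size. The *plane cost* $d_\epsilon(\sigma)$ is the maximum of $d_\epsilon(R)$ over the suffix sets of $\sigma$.

A library is thus a set of policy planes whose upper envelope is $\epsilon$-accurate at every reachable SOC of that epoch. The simultaneous-move planner has cost $d_\epsilon([n])$.

### 2.2 Counting States

The occupancy states at step boundaries do not depend on the order, so we count states within a step. Fix the occupancy state at its start and a plane for the next step. Averaging out the hidden state and rescaling gives a *stage problem* $(\mu,\beta)$. Here $\mu$ is the law of the joint history $o=(o^1,\dots,o^n)$, and $\beta(o,u)\in[0,1]$ is a payoff. A joint rule $a$ has value
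$$Q(a)\doteq\mathbb E_{o\sim\mu}\,\beta\big(o,a^1(o^1),\dots,a^n(o^n)\big).$$
Every finite stage problem arises as the last step of a two-step Dec-POMDP whose state is $o$.

**Definition 2.** An *$\epsilon$-abstraction* in order $\sigma$ has layers of nodes numbered $0,\dots,n$, with one node in layer 0. A node in layer $k-1$ and a rule of agent $\sigma(k)$ determine a node in layer $k$. Every joint rule $a$ must lead to a final node whose label is within $\epsilon$ of $Q(a)$. The *width* $w_\epsilon(\sigma)$ is the least possible logarithm of the size of the largest layer.

Each node stands for a group of merged SOCs. Definition 1 also applies to a stage problem, with $Q$ in place of $\upsilon$. We write the resulting cost as $d_\epsilon(\sigma;\mu,\beta)$. Keeping, for each node, a completion that reaches the largest label gives
$$d_{2\epsilon}(\sigma;\mu,\beta)\le w_\epsilon(\sigma).\tag{1}$$

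## 3 Pruning Planes

This section characterizes how plane counts can depend on the order. Call a function $f$ on nonempty sets *subadditive* if $f(R\cup R')\le f(R)+f(R')$ for all $R,R'$, disjoint or not. It need not be monotone.

**Theorem 1.** [Proof in Appendix A.1]

(a) *In every Dec-POMDP, for all nonempty $R,R'$ and all $\epsilon,\epsilon'\ge0$,*
$$d_{\epsilon+\epsilon'}(R\cup R')\le d_\epsilon(R)+d_{\epsilon'}(R').$$

(b) *Let $f$ be a subadditive function from nonempty subsets of $[n]$ to nonnegative integers, with $f([n])=0$. For every $\ell\ge1$ there is a Dec-POMDP in which, for all $R$,*
$$d_0(R)=2^{\ell-1}f(R)\qquad\text{and}\qquad d_{1/10}(R)\ge\tfrac25\,d_0(R).$$
*It has $\ell$ states, binary observations, returns in $[0,1]$, and action sets independent of $\ell$.*

In part (b), the simultaneous-move planner needs one plane per step. All the remaining cost is created by the intermediate epochs, and most of its growth survives a constant error.

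Call an order *perfect* if one plane per epoch is exact, that is, if $d_0(\sigma)=0$. An *antimatroid* on $[n]$ is a union-closed family containing $\emptyset$ and $[n]$ in which every nonempty member has an element whose removal leaves a member.

**Corollary 1.** [Proof in Appendix A.2] *If a Dec-POMDP has a perfect order, then the suffix sets of its perfect orders, together with $\emptyset$, form an antimatroid. Every antimatroid on $[n]$ arises in this way, in a model where each imperfect order needs $2^{2^{\ell-1}}$ planes.*

In particular, one order may need a single plane while the other $n!-1$ all need doubly exponentially many. Choosing the order at random offers no protection.

## 4 The Greedy Ordering Algorithm

This section finds a good order without examining all $2^n$ sets of agents. The algorithm builds the order from the back.

> **Algorithm 1: GreedyOrder$(\epsilon)$.**
> 1. Set $R_0\gets\emptyset$.
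> 2. For $k=1,\dots,n$, choose $i\notin R_{k-1}$ minimizing $d_{k\epsilon}(R_{k-1}\cup\{i\})$. Set $R_k\gets R_{k-1}\cup\{i\}$ and $\sigma(n-k+1)\gets i$.
> 3. Return $\sigma$.

**Theorem 2.** [Proof in Appendix A.3]

(a) *Algorithm 1 inspects $n(n+1)/2$ counts and returns an order with*
$$d_{n\epsilon}(\sigma)\le n\min_{\sigma^*}d_\epsilon(\sigma^*).$$

(b) *Let $s\ge1$ be an integer. Consider a randomized procedure that sees the model only through fewer than $2^s$ values $d_0(R)$. On some model, with probability at least $1/2$, it returns an order with*
$$d_0(\sigma)\ge\frac{\lfloor n/2\rfloor}{s}\min_{\sigma^*}d_0(\sigma^*)>0.$$

Take $\epsilon=0$. The greedy order is perfect whenever a perfect order exists. If some order needs only singly exponentially many planes, so does the greedy one. Part (b) shows that polynomially many counts cannot guarantee a ratio better than $\Omega(n/\log n)$.

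## 5 Merging States

This section shows that merging is far less sensitive to the order than pruning.

The direct way to reorder an abstraction of width $w$ is to record where each agent's rule sends every node of its layer. This takes $w2^w$ bits per agent. The next lemma replaces that record by a short list of corrections.

For stochastic rules $p,q$ of one agent, whose history has law $\nu$, define
$$D(q\|p)\doteq\mathbb E_{o\sim\nu}\,\mathrm{KL}\big(q(\cdot|o)\,\|\,p(\cdot|o)\big),$$
with relative entropy measured in nats.

**Lemma 1.** [Proof in Appendix B.1] *Let $\mathcal C$ be a family of at most $M$ sets of rules, and let $\kappa>0$. There is a map $a\mapsto p_a$ from rules to stochastic rules that takes at most $(M+1)^{(\ln K)/\kappa}$ values and has the following property. Whenever $a\in C\in\mathcal C$, some $q$ in the convex hull of $C$ satisfies $D(q\|p_a)\le\kappa$.*

One surrogate $p_a$ can therefore stand in for $a$ at every node at once.

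**Theorem 3.** [Proof in Appendices B.2 and B.3]

(a) *For every stage problem, all orders $\sigma,\sigma'$, and all $\epsilon\ge0$ and $\eta>0$,*
$$w_{2\epsilon+\eta}(\sigma')\le\frac{3n^2\ln K}{2\eta^2}\,w_\epsilon(\sigma).$$

(b) *There is an absolute constant $c>0$ with the following property. Let $n$ be four times an odd number, $K$ a power of two, and $0<\eta\le1/200$. There are stage problems and orders with $w_0(\sigma)$ arbitrarily large and*
$$w_\eta(\sigma')\ge c\,\frac{n^2\ln K}{\eta^2}\,w_0(\sigma).$$

The factor is thus sharp in $n$, $K$ and $\eta$ simultaneously. It does not involve the number of histories, so it does not grow with the horizon. The abstraction built in part (a) summarizes each agent's rule separately, and the same summaries serve all $n!$ orders.

Without any error, the price is higher but still polynomial for a fixed team.

**Theorem 4.** [Proof in Appendix B.4] *For every stage problem and all orders $\sigma,\sigma'$,*
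$$w_0(\sigma')\le2K^{n-1}\,w_0(\sigma)^n.$$
*The exponent is optimal. For all $n,N\ge2$, some stage problem with binary actions has orders with $w_0(\sigma)\le nN\log N$ and $w_0(\sigma')\ge N^n$.*

## 6 Planes under Worst-Case Payoffs

This section asks whether a good order can be read off the agents' information, for instance by planning the best-informed agent last. Such a choice depends only on $\mu$. Its guarantee is
$$d^*_\epsilon(\sigma;\mu)\doteq\max_\beta\,d_\epsilon(\sigma;\mu,\beta),$$
where $\beta$ ranges over all $[0,1]$-valued payoffs on the given histories and actions.

**Theorem 5.** [Proof in Appendix C] *For every $\mu$, all orders $\sigma,\sigma'$ and every $\epsilon>0$,*
$$d^*_{26n\epsilon}(\sigma';\mu)\le\frac{n\ln^2K}{\epsilon^4}\,\big(d^*_\epsilon(\sigma;\mu)+2\big).$$

Suppose one order needs only singly exponentially many planes in the horizon, for every payoff and every inverse-polynomial accuracy. Then so does every order. The gaps in Theorem 1 therefore depend on particular payoffs. In the introductory example, the responsible feature is agent 2's dominant action.

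## 7 Discussion

The order of the agents can change the cost of pruning by a double exponential, while its effect on merging is bounded independently of the number of histories. This suggests choosing the order from the payoffs, and from the last agent backwards.

The closest work is Peralez et al. (2025), whose Lemma 1 gives the invariance of the optimal value. Escudie, Sabatelli, and Dibangoye (2026) extend sequential planning to zero-sum games. Bhattacharya et al. (2020) and Wang et al. (2023) select agent orders to improve rollout and policy updates, which is a different objective from representation size. Hsu, Lee, and Rong (2007) relate single-agent planning to covering numbers of reachable beliefs. We know of no earlier bounds comparing plane or state counts across agent orders.

Our abstractions are approximate ordered decision diagrams. For general diagrams, reordering can cause an exponential change in size (Bryant 1986), and finding the best order is NP-hard (Bollig and Wegener 1996). Here each variable is an entire decision rule, and Theorems 3 and 4 exploit the linearity of the value in that rule.

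Several proof ideas are borrowed:

- The overwriting argument in Theorem 1(a) parallels the composition of autarkies in satisfiability (Kullmann 2000).
- Greedy bottleneck ordering on antimatroids goes back to Boyd and Faigle (1990).
- Lemma 1 is an entropic relative of the dimension-free Helly theorem (Adiprasito et al. 2020).
- Describing an object by the corrections a learner needs appears in Aaronson (2005) and Hardt and Rothblum (2010). Hu, Peale, and Reingold (2022) use related arguments for the duality of covering numbers.

Our results concern representation size, not running time. Evaluating a plane count may itself be expensive, and a planner seeking one good policy need not be accurate at every reachable SOC. Theorems 3–5 concern one step from a given occupancy state. We leave open the logarithmic gap in Theorem 2, the need for the factor 2 on $\epsilon$ in Theorem 3, and the best parameters in Theorem 5.

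# Supplementary Material

## A On Pruning

### A.1 Proof of Theorem 1

**Subadditivity.** Fix $t$. Let $\mathcal L$ be an $\epsilon$-library for $E(t,R)$ and $\mathcal L'$ an $\epsilon'$-library for $E(t,R')$. Given $\pi$, choose $y\in\mathcal L$ for $\pi$, and then $y'\in\mathcal L'$ for $\pi[y]$. Then
$$\upsilon(\pi[y][y'])\ge\upsilon(\pi)-\epsilon-\epsilon'.$$
The resulting policy agrees with $\pi$ outside $E(t,R\cup R')$. Inside that set, it is determined by $(y,y')$. This gives a library of size at most $|\mathcal L||\mathcal L'|$ and proves (a).

**The model for (b).** The state is a clock, and there is no discounting. After each step, all agents observe the same fair coin. There are $N=2^{\ell-1}$ equally likely coin strings at the last step, which is the only rewarded step.

A *secret* is a tuple $\xi=(\xi_F)_{\emptyset\ne F\subseteq[n]}$ with $\xi_F\in\{0,1\}^{f(F)}$. Every agent has two kinds of action:

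- $\mathrm{ask}(R,\xi)$, for a nonempty proper subset $R\subset[n]$ and a secret $\xi$;
- $\mathrm{say}(F,\zeta)$, for nonempty $F\subseteq[n]$ and $\zeta\in\{0,1\}^{f(F)}$.

The challenge $(R,\xi)$ is *issued* if every agent outside $R$ plays $\mathrm{ask}(R,\xi)$. It is *met* if every $i\in R$ plays $\mathrm{say}(F_i,\xi_{F_i})$ for some $F_i$ with $i\in F_i\subseteq R$. The reward is 1 if every issued challenge is met, and 0 otherwise.

Distinct issued challenges have disjoint, nonempty sets of askers. An asker of one then fails to answer the other. Hence a rewarded joint action issues at most one challenge.

**Upper bound.** For $t<\ell-1$, one completion suffices: nobody asks at the last step, and the value is 1.

For $t=\ell-1$, fix a nonempty $F$. Take a rewarded joint action and let all members of $F$ switch to $\mathrm{say}(F,\zeta)$. This issues no new challenge. If no challenge remains, any $\zeta$ keeps the reward. If a challenge $(R,\xi)$ remains, then $F\subseteq R$, and $\zeta=\xi_F$ keeps it met.

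The maps from coin strings to $\zeta$ therefore form a 0-library, and $d_0(F)\le Nf(F)$.

**Lower bound.** Assume $f(R)\ge1$, so that $R\ne[n]$. Fix all rules before the last step. For each coin string, draw an independent uniform secret $\xi$. Let the agents outside $R$ play $\mathrm{ask}(R,\xi)$ and those in $R$ play $\mathrm{say}(R,\xi_R)$. This random policy $\pi$ has value 1.

Fix a completion $y$ and a coin string. To be rewarded, $y$ must name sets $F_i$ whose union is $R$, and guess their secrets. By subadditivity, the distinct sets among them carry at least $f(R)$ independent bits. So $\pi[y]$ is rewarded with probability at most $2^{-f(R)}$, independently across coin strings.

Thus $\upsilon(\pi[y])=1$ with probability at most $2^{-Nf(R)}$. A union bound over a library gives $d_0(R)\ge Nf(R)$.

For error $1/10$, there are at most $2^{N/2}$ sets of at most $N/10$ coin strings, since the binary entropy of $1/10$ is below $1/2$. Therefore
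$$\Pr\{\upsilon(\pi[y])\ge9/10\}\le2^{N/2}\,2^{-9Nf(R)/10}\le2^{-2Nf(R)/5}.$$
The same union bound completes the proof. ∎

### A.2 Proof of Corollary 1

Let $R$ and $R'$ be suffix sets of perfect orders $\sigma$ and $\sigma'$. Build an order from the back. First list $R$ as $\sigma$ does, and then list the other agents as $\sigma'$ does.

Each suffix set of the new order is either a suffix set of $\sigma$, or the union of $R$ with a suffix set of $\sigma'$. By Theorem 1(a), the new order is perfect. It has $R\cup R'$ as a suffix set, which proves closure under union. The removal property is immediate.

Conversely, let $\mathcal F$ be an antimatroid and put $f(R)=\mathbf 1[R\notin\mathcal F]$. Closure under union makes $f$ subadditive. In the model of Theorem 1(b), an order has cost 0 if all its suffix sets lie in $\mathcal F$, and cost $2^{\ell-1}$ otherwise.

Every $R\in\mathcal F$ lies on a full chain in $\mathcal F$. Below $R$, use repeated removal. Above $R$, take unions of $R$ with the chain obtained by repeated removal from $[n]$. ∎

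### A.3 Proof of Theorem 2

**Part (a).** Let $\sigma^*$ attain the minimum cost $d$. We show by induction that $d_{k\epsilon}(R_k)\le kd$. For $k=1$, the last agent of $\sigma^*$ is a candidate of cost at most $d$.

For $k>1$, let $C$ be the smallest suffix set of $\sigma^*$ not contained in $R_{k-1}$. Then $R_{k-1}\cup C$ adds exactly one agent, so it is a candidate. By Theorem 1(a),
$$d_{k\epsilon}(R_k)\le d_{(k-1)\epsilon}(R_{k-1})+d_\epsilon(C)\le kd.$$
Since $d_{n\epsilon}(R_k)\le d_{k\epsilon}(R_k)$, the claim follows.

**Part (b).** Draw $\sigma^*$ uniformly at random. Give price 0 to every set with more than $n/2$ elements. Among the other sets, give price 1 to those with at most $s$ elements and to the suffix sets of $\sigma^*$.

Let $f(R)$ be the least total price of a family of priced sets whose union is $R$. This function is subadditive and vanishes on $[n]$. Theorem 1(b) with $\ell=1$ realizes it as $d_0$. The optimal cost is 1, because $\sigma^*$ costs at most 1 and every singleton costs 1.

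Define $f_0(R)=\lceil|R|/s\rceil$ for $|R|\le n/2$, and $f_0(R)=0$ otherwise. If $f(R)\ne f_0(R)$, then $|R|\le n/2$ and $R$ contains a suffix set of $\sigma^*$ of size $s+1$. For fixed $R$, this has probability at most $2^{-s-1}$.

Fix the procedure's random choices and run it with answers from $f_0$. Consider its queries, together with the suffix set of size $\lfloor n/2\rfloor$ of its output. These are at most $2^s$ sets, so with probability at least $1/2$ the functions $f$ and $f_0$ agree on all of them.

In that event, the procedure returns the same order on $f$, and this order costs at least $\lfloor n/2\rfloor/s$. Averaging yields a fixed $\sigma^*$ with the stated property. ∎

## B On Merging

### B.1 Proof of Lemma 1

We use the projection inequality of Csiszár (1975). Suppose $q$ minimizes $\mathrm{KL}(\cdot\|p)$ over a convex set of distributions, and the minimum is finite. Then every $a$ in that set satisfies
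$$\mathrm{KL}(a\|p)\ge\mathrm{KL}(a\|q)+\mathrm{KL}(q\|p).$$
This applies to $D$, which is the relative entropy between the joint laws of history and action.

Given $a$, start with the uniform rule $p$, so that $D(a\|p)\le\ln K$. Suppose some $C\in\mathcal C$ contains $a$ and satisfies
$$\min_{q\in\operatorname{conv}C}D(q\|p)>\kappa .$$
Replace $p$ by a minimizer, selected in a fixed way from $p$ and $C$. The minimum is attained by compactness and lower semicontinuity. It is finite because $a\in C$.

Each replacement lowers $D(a\|p)$ by more than $\kappa$. The process therefore stops after at most $(\ln K)/\kappa$ replacements, at a rule $p_a$ with the required property. This rule is determined by the list of sets used, and there are at most $(M+1)^{(\ln K)/\kappa}$ such lists. ∎

### B.2 Proof of Theorem 3(a)

Take an $\epsilon$-abstraction in order $\sigma$ of width $w=w_\epsilon(\sigma)$. If $w=0$, its single label works in any order. Otherwise $w\ge1$.

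For agent $i$, let $\mathcal C^i$ consist of the sets of rules that send a given node to a given next node. There are at most $4^w$ such sets. Apply Lemma 1 to $\mathcal C^i$, with agent $i$'s marginal of $\mu$ and $\kappa=2\eta^2/n$.

The new abstraction records the surrogates of the rules read so far. Its final label is $Q(p)$, where $p=(p_{a^1},\dots,p_{a^n})$ and the agents randomize independently. In any order, its width is at most
$$n\,\frac{\ln K}{\kappa}\,\log(4^w+1)\le\frac{3n^2\ln K}{2\eta^2}\,w .$$

To bound the error, fix $a$. Its path through the old abstraction gives sets $C^i\in\mathcal C^i$ with $a^i\in C^i$. Every joint rule in $C^1\times\dots\times C^n$ follows the same path, so its value is within $2\epsilon$ of $Q(a)$.

Lemma 1 provides $q^i\in\operatorname{conv}C^i$ with $D(q^i\|p_{a^i})\le\kappa$. Since $Q$ is affine in each agent's rule, $Q(q)$ is an average of values on $C^1\times\dots\times C^n$. Hence $|Q(q)-Q(a)|\le2\epsilon$.

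Given the joint history, the actions are independent under both $q$ and $p$. The relative entropy between the two laws of $(o,u)$ is therefore
$$\sum_iD(q^i\|p_{a^i})\le n\kappa.$$
Pinsker's inequality gives $|Q(p)-Q(q)|\le\sqrt{n\kappa/2}=\eta$. ∎

### B.3 Proof of Theorem 3(b)

Write $n=4g$ with $g$ odd, and $K=2^m$. Put $k=\lfloor g/(2000\eta^2)\rfloor$, so that $k\ge8g$. Let $N$ be large compared with these parameters.

**The stage problem.** There are $g$ groups of four agents. Group $r$ has an independent uniform pair $(x_r,y_r)\in[N]\times[k]$.

- The row agent sees $x_r$ and chooses a sign $f_r(x_r)$.
- The column agent sees $y_r$ and chooses a sign $e_r(y_r)$.
- The selector sees nothing and chooses $j_r\in[m]$.
- The table agent sees both coordinates and chooses $h_r(x_r,y_r)\in\{\pm1\}^m$.

Let $Y_r=f_r(x_r)\,e_r(y_r)\,h_r(x_r,y_r)_{j_r}$. The payoff is $\mathbf 1[\sum_rY_r>0]$. By independence, $Q$ is a function $\Psi(b_1,\dots,b_g)$ of the means $b_r=\mathbb EY_r$.

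**A good order.** Let $\sigma$ go group by group, with the table agent last in each. It suffices to record the means of finished groups and the current $f_r,e_r,j_r$. For large $N$,
$$w_0(\sigma)\le N+k+\log m+g\log(Nk+1)\le2N.$$

**Many distant tables.** Let $\sigma'$ begin with all the table agents. Their joint rule $h$ is a string of $L=gNkm$ signs. Call $h$ *flat* if $|b_r|\le2/\sqrt k$ for every $r$ and all rules of the other agents.

For uniformly random $h$ and fixed $r,e_r,j_r$,
$$\max_{f_r}|b_r|=\frac1N\sum_x\Big|\frac1k\sum_ye_r(y)\,h_r(x,y)_{j_r}\Big| .$$
This is an average of $N$ independent variables in $[0,1]$ with mean at most $1/\sqrt k$. The number of triples $(r,e_r,j_r)$ does not depend on $N$. For large $N$, at least half of all strings are therefore flat.

By Hoeffding's inequality, a Hamming ball of radius $L/4$ contains at most a fraction $\exp(-L/8)$ of all strings. Greedy selection gives at least $\frac12\exp(L/8)$ flat strings at pairwise distance above $L/4$.

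**Separating the means.** Take two selected strings $h,h'$. Let $\delta_r$ be the fraction of signs in group $r$ on which they differ, so that $\sum_r\delta_r\ge g/4$. Choose $j_r$ so that they differ on at least a fraction $\delta_r$ of that coordinate's entries. Let $z_x\le k$ count those differences in row $x$.

A sum of $z$ independent uniform signs has expected absolute value at least $\sqrt{z/3}$, by Khintchine's inequality. For uniformly random $e_r$, this gives
$$\mathbb E\Big|\sum_ye_r(y)\,(h_r-h'_r)(x,y)_{j_r}\Big|\ge2\sqrt{z_x/3}\ge\frac{z_x}{\sqrt k}.$$
Sum over $x$, fix an $e_r$ that attains at least the average, and let $f_r(x)$ be the sign of the inner sum. The means $b_r,b'_r$ under $h,h'$ then satisfy
$$b_r-b'_r\ge\delta_r/\sqrt k.$$

**Separating the values.** We have
$$\frac{\partial\Psi}{\partial b_r}=\frac12\Pr\Big\{\sum_{r'\ne r}Y_{r'}=0\Big\}.$$
Suppose all means are at most $2/\sqrt k$ in absolute value, so their squares are at most $1/(2g)$. By the arithmetic–geometric mean inequality, a sign vector of length $g-1$ and its negation have average probability at least
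$$2^{-(g-1)}\prod_{r'\ne r}\sqrt{1-b_{r'}^2}\ge2^{-(g-1)}/\sqrt2 .$$
At least $2^{g-1}/\sqrt{2g}$ of these vectors sum to zero. Thus $\partial\Psi/\partial b_r\ge1/(4\sqrt g)$.

By flatness, this bound holds along the segment from $b'$ to $b$. Consequently,
$$\Psi(b)-\Psi(b')\ge\frac1{4\sqrt g}\sum_r\frac{\delta_r}{\sqrt k}\ge\frac1{16}\sqrt{\frac gk}>2\eta .$$

The selected strings must therefore reach distinct nodes of any $\eta$-abstraction in order $\sigma'$. Hence
$$w_\eta(\sigma')\ge L/8-1=\Omega\big(n^2\eta^{-2}N\ln K\big).$$
Together with $w_0(\sigma)\le2N$, this proves the inequality. By part (a), $w_0(\sigma)$ tends to infinity with $N$. ∎

### B.4 Proof of Theorem 4

**Upper bound.** Rename the agents so that $\sigma$ is the identity, and put $w=w_0(\sigma)$. If $w=0$, then $Q$ is constant. Assume $w\ge1$.

For a prefix $x=(a^1,\dots,a^k)$, let $Q_x$ be the induced function of the remaining rules. For each $k$ there are at most $2^w$ such functions. Let $L_k$ be their linear span, so that $\dim L_0\le1$.

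Fix a prefix $x$ of length $k-1$. Splitting the expectation according to agent $k$'s history gives
$$Q_{x,a}=\sum_{o^k}\phi_{o^k,a(o^k)},$$
where each $\phi_{o^k,u}$ is a function of the later rules.

Choose a maximal linearly independent collection of differences $\phi_{o^k,u}-\phi_{o^k,u'}$ that uses each history at most once. Suppose it has $r$ members. Switching these $r$ actions independently gives $2^r$ distinct functions $Q_{x,a}$, so $r\le w$.

By maximality, the differences at unused histories lie in the span of the chosen ones. The differences at each used history span at most $K-1$ dimensions. Hence the functions $Q_{x,a}$, as $a$ varies, span at most $1+(K-1)w\le Kw$ dimensions.

Choose prefixes $x_j$ such that the $Q_{x_j}$ form a basis of $L_{k-1}$. Then
$$Q_x=\sum_j\lambda_jQ_{x_j}\quad\text{implies}\quad Q_{x,a}=\sum_j\lambda_jQ_{x_j,a}.\tag{2}$$
It follows that $\dim L_k\le Kw\dim L_{k-1}$, and so $\dim L_k\le(Kw)^k$.

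Define the *type* of a rule $a$ of agent $k$ as $(Q_{x_j,a})_j$. There are at most $2^{w(Kw)^{k-1}}$ types. By (2), rules of the same type are interchangeable whatever the other agents do.

Recording types therefore gives an exact abstraction in any order. Its width is at most
$$w\sum_{k=0}^{n-1}(Kw)^k\le2K^{n-1}w^n .$$

**Lower bound.** Let $x$ be uniform in $[N]^n$. Each agent $i<n$ sees $x_i$ and plays a sign $f_i(x_i)$. Agent $n$ sees all of $x$ and plays a sign $h(x)$. With $B=N^{n-1}+1$, the payoff is
$$\tfrac12+\tfrac12B^{-x_n}\,h(x)\prod_{i<n}f_i(x_i).$$
For $j\in[N]$, let $c_j\in\{0,\dots,B-1\}$ count the points with $x_n=j$ at which the product of the $n$ signs is positive. The value $Q$ is a nonconstant affine function of $\sum_jc_jB^{-j}$. So $Q$ determines, and is determined by, $(c_1,\dots,c_N)$.

In the identity order, record the rules $f_i$ and then the value. This gives
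$$w_0(\sigma)\le\max\{(n-1)N,\ N\log B\}\le nN\log N.$$

Now put agent $n$ first. The products $\prod_{i<n}f_i(x_i)$ span all real functions on $[N]^{n-1}$. The counts $c_j$, taken over all completions, therefore determine $h$. All $2^{N^n}$ rules $h$ must reach distinct nodes. ∎

## C On Worst-Case Payoffs

### Proof of Theorem 5

Let $d=d^*_\epsilon(\sigma;\mu)$ and fix a payoff $\beta$. We use libraries for auxiliary payoffs to build an abstraction for $\beta$ in order $\sigma$. We then reorder it.

**Auxiliary payoffs.** Fix $k\in[n]$. Let $S$ be the first $k$ agents of $\sigma$, and let $R$ be the others. Write $x$ for rules of $S$ and $y$ for rules of $R$.

A *guess* $p(v|o)$ assigns a distribution over joint actions $v$ of $S$ to each joint history. It need not be decentralized. Define
$$Q(p,y)\doteq\mathbb E_{o\sim\mu}\sum_vp(v|o)\,\beta(o,v,y(o)),$$
$$\beta_p^\pm(o,u)\doteq\tfrac12\pm\tfrac12\Big(\beta(o,u)-\sum_vp(v|o)\,\beta(o,v,u^R)\Big).$$
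Both $\beta_p^+$ and $\beta_p^-$ take values in $[0,1]$. Their values at $(x,y)$ are $\frac12\pm\frac12\big(Q(x,y)-Q(p,y)\big)$.

For each $p$ and each sign, fix an $\epsilon$-library for $R$ of size at most $2^d$. If $R$ is empty, use the single empty completion.

**Describing a prefix.** Given $x$, start from the uniform guess. Suppose some $y$ has $|Q(x,y)-Q(p,y)|>3\epsilon$. For the corresponding sign, the library contains a completion $y'$ with
$$\pm\big(Q(x,y')-Q(p,y')\big)>\epsilon.$$
Put $G(o,v)=\pm\beta(o,v,y'(o))$, and replace $p$ by
$$p'(v|o)\propto p(v|o)\exp\big(4\epsilon\,G(o,v)\big).$$

The potential $\Phi(p)=-\mathbb E_\mu\ln p(x(o)|o)$ is nonnegative and starts at most $n\ln K$. Since $G$ takes values in an interval of length 1, Hoeffding's lemma gives
$$\Phi(p)-\Phi(p')\ge4\epsilon\,\mathbb E_\mu\Big[G(o,x(o))-\sum_vp(v|o)G(o,v)\Big]-\frac{(4\epsilon)^2}8>2\epsilon^2 .$$
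The process therefore stops within $n\ln K/(2\epsilon^2)$ updates. The final guess satisfies $|Q(x,y)-Q(p,y)|\le3\epsilon$ for every $y$.

Each update is specified by a sign and a library index. Since $2^{d+1}+1\le2^{d+2}$, there are at most $2^W$ final guesses, where
$$W\doteq\frac{(d+2)\,n\ln K}{2\epsilon^2}.$$

**Building the abstraction.** For each $k$, group the prefixes by their final guess and choose one representative per group. Prefixes in the same group have values within $6\epsilon$ under every completion.

Use the representatives as nodes. From node $x$, the rule $a$ leads to the representative of $(x,a)$. Label each final node by its value. A path makes $n$ substitutions, each of which changes the value by at most $6\epsilon$. Hence $w_{6n\epsilon}(\sigma)\le W$.

**Changing the order.** Apply Theorem 3(a) with $\eta=n\epsilon$, and then inequality (1):
$$d_{26n\epsilon}(\sigma';\mu,\beta)\le w_{13n\epsilon}(\sigma')\le\frac{3\ln K}{2\epsilon^2}\,W\le\frac{n\ln^2K}{\epsilon^4}\,(d+2).$$
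Taking the maximum over $\beta$ completes the proof. ∎
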